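\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RBSP}{\textsc{Robust Bilevel Selection Problem}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ell}{\mathcal{E}_l}
\newcommand{\Eff}{\mathcal{E}_f}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Approximability of the Robust Bilevel Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \RBSP{}, a leader selects some items, and a follower completes her selection to a prescribed size. The leader pays for all selected items, but knows the follower's preferences only up to an uncertainty set. For overlapping item sets, the best known guarantee is a factor of~2, due to Hartmann and Henke.

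We improve this factor to $1+\eps$ for interval uncertainty and discrete uncorrelated uncertainty, and obtain the same guarantee for budgeted uncertainty. For $n$~items, the running time is $O(\eps^{-1}n\log n)+2^{O(\eps^{-3}\log(1/\eps))}$. For every fixed~$\eps$, this also improves on the $O(n^2\log n)$ time of the 2-approximation. We prove that these cases are strongly NP-hard, which confirms a conjecture of Henke and excludes a fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.

For discrete uncertainty, in contrast, we show that every constant factor below~2 is NP-hard to achieve. For the maximization version of this case, we show that the best possible factor is~$1/2$.
\end{abstract}

\section{Introduction}

A \emph{bilevel optimization problem} describes two decisions that are taken in sequence. The \emph{leader} commits to a solution, and the \emph{follower} reacts by optimizing an objective of his own.\footnote{As is customary, the leader is called ``she'' and the follower ``he''.} To judge a solution, the leader has to predict this reaction. If she does not know the follower's objective exactly, she may take the viewpoint of \emph{robust optimization} and assume that an \emph{adversary} picks it from an \emph{uncertainty set} once she has decided. Bilevel optimization under uncertainty is surveyed in~\cite{BLS23}, and the complexity of the model just described is studied in~\cite{BHH21,BH22}.

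Henke~\cite{Hen25} proposed the \RBSP{} as a basic combinatorial problem of this kind. The two players together select $b$ out of $n$~items, and the leader minimizes her worst-case cost of the whole selection. We consider four types of uncertainty in the follower's item costs.
\begin{itemize}
\item Under \emph{discrete uncertainty}, the scenarios are listed in the input.
\item Under \emph{interval uncertainty}, each item has an interval of possible costs, and all combinations can occur.
\item \emph{Discrete uncorrelated uncertainty} is defined in the same way, with finite sets in place of intervals.
\item \emph{Budgeted uncertainty}~\cite{BS03} restricts interval uncertainty to the scenarios in which at most $\Gamma$~costs differ from their lower bounds.
\end{itemize}

For the first three types, the problem is solvable in polynomial time if no item is available to both players~\cite{Hen25}. For general item sets, Henke shows strong NP-hardness under discrete uncertainty and presents a 2-approximation algorithm that originates in the thesis of Hartmann~\cite{Har21}; see~\cite[Theorems~15 and~16]{Hen25}.\footnote{Statement numbers for \cite{Hen25} and \cite{DGKR05} refer to the arXiv versions.} This algorithm applies whenever the adversary's problem is tractable. Under interval or discrete uncorrelated uncertainty, it takes time $O(n^2\log n)$, and its analysis is tight even for intervals. Henke conjectures that the interval case is NP-hard. She also asks whether the factor~2 can be improved, whether there is any lower bound on the achievable factor, and whether the maximization version can be approximated. To our knowledge, these questions have remained open. Recent work on two-stage robust selection, such as~\cite{GHW26}, concerns a different model, in which the decision maker completes the selection herself.

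We answer all of these questions. Our main result is a $(1+\eps)$-approximation algorithm for interval, discrete uncorrelated, and budgeted uncertainty that runs in time $O(n\log n)$ for every fixed~$\eps$ (Theorem~\ref{thm_scheme}). These cases are strongly NP-hard (Theorem~\ref{thm_hard}), so the dependence on $1/\eps$ cannot be polynomial unless $\mathrm{P}=\mathrm{NP}$. Under the same assumption, the scheme cannot be extended to discrete uncertainty, where the factor~2 is optimal (Theorem~\ref{thm_discrete}). The corresponding optimal factor for maximization is~$1/2$ (Theorem~\ref{thm_max}).

Several of our tools come from earlier work. The description of the follower's responses by a threshold in an interval order is used in~\cite{BH22,Hen25} and goes back to~\cite{Woe03}. We dualize the adversary's choice as Bertsimas and Sim do~\cite{BS03}. Guessing expensive items and rounding a vertex of a linear program is a standard method for problems with a constant number of budgets; see~\cite{GZ10}. Theorem~\ref{thm_discrete} combines a weighted hypergraph version of Henke's reduction with the gap theorem of~\cite{DGKR05}. The approximation scheme rests on two new facts. First, polylogarithmically many thresholds approximate the adversary for all leader's solutions at once. Second, the nonconvex conditions belonging to these thresholds can be replaced by a chain of cardinality constraints and $O(\eps^{-2})$ budgets.

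The article has the following structure. Section~\ref{sec_def} defines the problem, and Section~\ref{sec_adv} derives a formula for the adversary's optimal value. Section~\ref{sec_leader} contains the hardness results and the approximation scheme. We treat maximization in Section~\ref{sec_max} and conclude in Section~\ref{sec_concl}.

\section{Problem Definition}\label{sec_def}

An instance consists of finite item sets $\Ell$ and $\Eff$ for the leader and the follower, a number $b\in\{1,\dots,n\}$, leader's costs $c\colon\E\to\mathbb{Q}$, and an uncertainty set $\U\subseteq\mathbb{R}^{\Eff}$. Here, $\E=\Ell\cup\Eff$ and $n=|\E|$. We write $c(S)=\sum_{e\in S}c(e)$ and $t^+=\max\{t,0\}$. The \RBSP{} is
\begin{equation}\tag{RBSP}
\begin{aligned}
\min_{X\subseteq\Ell}\ \max_{d\in\U}\quad & c(X\cup Y)\\
\text{s.t.}\quad & Y\in\argmin\{d(Y')\mid Y'\subseteq\Eff\setminus X,\ |X\cup Y'|=b\}.
\end{aligned}
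\end{equation}
A set $X$ is \emph{feasible} if the follower has a response to it. As in~\cite{Hen25}, all statements about approximation assume $c\ge0$. Running times count arithmetic operations and comparisons, which are all performed on numbers of polynomial encoding length.

Following~\cite[Section~2.2.1]{Hen25}, we assume $\Ell\subseteq\Eff=\E$, so that every $X\subseteq\Ell$ with $|X|\le b$ is feasible. To achieve this, give the items of $\Ell\setminus\Eff$ distinct, certain follower's costs that exceed all other ones. If the follower uses some of these items, then he exhausts the original set $\Eff$ and uses the same additional items in every scenario. The leader can add them to~$X$ and obtains a solution of the original instance with the same value.

The follower selects greedily, in the lexicographic order of the \emph{keys} $(d(e),\pm c(e),i(e))$. The sign is $+$ in the optimistic and $-$ in the pessimistic setting, and $i$ is a fixed numbering of the items. Our results hold in both settings. Let $Y_d(X)$ be the response to $X$ in scenario~$d$, and let $P_d(e)$ be the set of items that precede~$e$. For $e\notin X$, we have
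\begin{equation}\label{eq_greedy}
e\in Y_d(X)\iff |X\cup P_d(e)|<b.
\end{equation}
In particular, feasible sets satisfy
\begin{equation}\label{eq_mono}
X\subseteq X'\implies Y_d(X')\subseteq Y_d(X).
\end{equation}
We call the sets $X\cup Y_d(X)$ with $d\in\U$ the \emph{outcomes} of~$X$. The largest cost of an outcome of $X$ is denoted by~$F(X)$, and the minimum of $F$ by~$\OPT$.

\section{The Adversary's Problem}\label{sec_adv}

This section treats interval, discrete uncorrelated, and budgeted uncertainty together. Let $d^-(e)$ and $d^+(e)$ be the smallest and the largest element of the interval or finite set given for item~$e$. Only these two values will matter, and our running times assume that they are given. A budgeted uncertainty set has the form
\[
\U=\Big\{d\in\prod_{e\in\E}[d^-(e),d^+(e)]\ \Big|\ |\{e\in\E\mid d(e)\ne d^-(e)\}|\le\Gamma\Big\}
\]
with $\Gamma\in\{0,\dots,n\}$. For the other two types, we put $\Gamma=n$.

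Sort the at most $2n$ keys that arise from the values $d^-(e)$ and~$d^+(e)$, and let $\ell(e)\le r(e)$ be the ranks of those belonging to~$e$. Different items have no rank in common. Every \emph{threshold} $\theta\in\{0,\dots,2n\}$ partitions $\E$ into
\begin{equation}\label{eq_ABC}
A_\theta=\{e\mid r(e)<\theta\},\quad
B_\theta=\{e\mid \ell(e)\le\theta\le r(e)\},\quad
C_\theta=\{e\mid \theta<\ell(e)\}.
\end{equation}
We call $\theta$ \emph{admissible} for a feasible set $X$ if
\begin{equation}\label{eq_adm}
|X\cup A_\theta|\le b\quad\text{and}\quad|X\cup A_\theta\cup B_\theta|\le b+\Gamma.
\end{equation}
Both left-hand sides are nondecreasing in~$\theta$, and $C_0=\E$. Hence, the admissible thresholds form an initial segment that contains~$0$. The next lemma extends \cite[Lemma~7]{Hen25} to ties and budgets.

\begin{lemma}\label{lem_outcomes}
Let $X$ be feasible. A set $S$ of $b$~items is an outcome of $X$ if and only if
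\begin{equation}\label{eq_sandwich}
X\cup A_\theta\subseteq S\subseteq X\cup A_\theta\cup B_\theta
\end{equation}
holds for some admissible~$\theta$. Moreover, every set of at most $b$~items that satisfies~\eqref{eq_sandwich} for an admissible $\theta$ is contained in an outcome of~$X$.
\end{lemma}

\begin{proof}
Let $S$ be the outcome in scenario~$d$. If $S=X$, take $\theta=0$. Otherwise, take $\theta=\max\{\ell(e)\mid e\in S\setminus X\}$, which gives the second inclusion. In scenario~$d$, the key of every $f\notin S$ exceeds the key of rank~$\theta$. Thus $f\notin A_\theta$, which gives the first inclusion. For $f\in B_\theta\setminus S$, it also follows that $d(f)\ne d^-(f)$. Hence $|B_\theta\setminus S|\le\Gamma$, and $\theta$ is admissible.

Conversely, let \eqref{eq_sandwich} hold with $|S|=b$ and $\theta$ admissible. Then $|B_\theta\setminus S|\le\Gamma$, so choosing $d^+$ on $B_\theta\setminus S$ and $d^-$ elsewhere defines a scenario. Its keys have rank at most $\theta$ on $S\setminus X$ and at least $\theta$ on $\E\setminus S$. As different items have different keys, the follower selects $S\setminus X$.

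For the last statement, if $|X\cup A_\theta\cup B_\theta|\ge b$, we fill up $S$ with items of~$B_\theta$. Otherwise, we increase~$\theta$. The set $X\cup A_\theta\cup B_\theta$ gains at most one item per step and finally equals~$\E$. At some point, it has exactly $b$~items and is then an outcome containing~$S$.
\end{proof}

For a fixed threshold, the adversary takes the most expensive items of $B_\theta\setminus X$. We dualize his cardinality constraint with a multiplier~$\lambda$. For any $X\subseteq\Ell$, let
\begin{align}
G(\theta,\lambda,X)
&=\lambda b+\sum_{e\in X\cup A_\theta}(c(e)-\lambda)+\sum_{e\in B_\theta\setminus X}(c(e)-\lambda)^+\label{eq_G}\\
&=\lambda b+\sum_{e\in X\cup A_\theta\cup B_\theta}(c(e)-\lambda)^+-\sum_{e\in X\cup A_\theta}(\lambda-c(e))^+.\label{eq_G2}
\end{align}
Put $\Lambda=\{0\}\cup\{c(e)\mid e\in\E\}$ and $F_\theta(X)=\min_{\lambda\in\Lambda}G(\theta,\lambda,X)$.

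\begin{lemma}\label{lem_dual}
If $c\ge0$ and $X$ is feasible, then $F(X)=\max\{F_\theta(X)\mid\theta\text{ admissible for }X\}$.
\end{lemma}

\begin{proof}
Let $\theta$ be admissible. Every $S$ that satisfies \eqref{eq_sandwich} and $|S|\le b$ has
\[
c(S)\le\lambda b+\sum_{e\in S}(c(e)-\lambda)\le G(\theta,\lambda,X)\quad\text{for all }\lambda\ge0.
\]
Now start from $X\cup A_\theta$ and add items of $B_\theta\setminus X$ by nonincreasing cost, until there are $b$~items or none is left. Let $\lambda$ be the largest cost of a remaining item of $B_\theta\setminus X$, or $0$ if there is none. Then both inequalities are tight. Thus, $F_\theta(X)$ is the largest cost of a set of at most $b$~items satisfying~\eqref{eq_sandwich}. The claim follows from Lemma~\ref{lem_outcomes} and $c\ge0$.
\end{proof}

Finally, considering the items of $X$ one by one in~\eqref{eq_G} yields
\begin{equation}\label{eq_linear}
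G(\theta,\lambda,X)=G(\theta,\lambda,\emptyset)+W(\theta,\lambda,X)-\lambda\,|X\setminus A_\theta|,
\end{equation}
where
\[
W(\theta,\lambda,X)=c(X\cap C_\theta)+\sum_{e\in X\cap B_\theta}\min\{c(e),\lambda\}.
\]
If $c\ge0$ and $\lambda\ge0$, then every $e\in X$ contributes between $0$ and $c(e)$ to~$W$, and $W$ is nonincreasing in $\theta$ and nondecreasing in~$\lambda$.

\section{The Robust Leader's Problem}\label{sec_leader}

We first show that the leader's problem is hard for the uncertainty sets of Section~\ref{sec_adv} and then approximate it. Discrete uncertainty follows in Section~\ref{sec_discrete}.

\subsection{NP-Hardness for Interval Uncertainty}

Items that belong only to the follower can be used to prescribe the multiplier at each threshold. Every threshold then imposes one linear inequality on the leader, with a right-hand side of our choice.

\begin{lemma}\label{lem_gadget}
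Let $0=\lambda_1\le\dots\le\lambda_K$ and $R_1,\dots,R_K$ be integers. Let $L$ be a finite set of items with integer costs $c(e)$ and integers $1\le\ell(e)\le r(e)\le K$, which different items may share. Define
\[
a_{\theta,e}=\begin{cases}
c(e)-\lambda_\theta&\text{if }\theta<\ell(e),\\
\min\{c(e)-\lambda_\theta,0\}&\text{if }\ell(e)\le\theta\le r(e),\\
0&\text{if }r(e)<\theta.
\end{cases}
\]
In polynomial time, one can construct an integer $\Delta$ and an instance with interval uncertainty and $\Ell=L$ such that every $X\subseteq L$ is feasible and
\[
F(X)=\Delta+\max_{1\le\theta\le K}\Big(\sum_{e\in X}a_{\theta,e}-R_\theta\Big).
\]
All numbers in the instance are integers that are polynomially bounded in $K$, $|L|$, and the absolute values of the given numbers. The function $F$ remains the same if each interval is replaced by its two endpoints.
\end{lemma}

\begin{proof}
Set $b=|L|+2K$. The set $\Eff$ consists of $L$ and the following items, where the integers $\sigma_t$ will be chosen below:
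\begin{itemize}
\item for $t=1,\dots,K$, a group of $b$ \emph{fillers} with $(\ell,r,c)=(t,K,\lambda_t)$;
\item for $t=2,\dots,K$, an item $h_t$ with $(\ell,r,c)=(t,K,\lambda_K+\sigma_t^+)$ and an item $h'_t$ with $(\ell,r,c)=(1,t-1,-\lambda_K-(-\sigma_t)^+)$.
\end{itemize}
Item $e$ receives the interval $[3\ell(e)-1,3r(e)+1]$. In this proof, the sets in~\eqref{eq_ABC} and the function $G$ are formed with the present values $\ell$ and~$r$.

Consider a set $S\supseteq X$ of $b$~items. If $\ell(e)>r(f)$, then $f$ precedes $e$ in every scenario. So $S$ can only be an outcome if $\ell(e)\le r(f)$ for all $e\in S\setminus X$ and $f\notin S$. If this condition holds, then choosing lower endpoints on $S$ and upper endpoints elsewhere makes $S\setminus X$ the unique optimal response. Therefore, the outcomes are exactly the sets of $b$~items that satisfy~\eqref{eq_sandwich} for some $\theta\in\{1,\dots,K\}$, and endpoints suffice to produce them.

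Fix~$\theta$. By~\eqref{eq_G}, every such set costs at most $G(\theta,\lambda_\theta,X)$. The set
\[
X\cup A_\theta\cup\{e\in B_\theta\mid c(e)>\lambda_\theta\}
\]
contains no filler and hence has at most $b$~items. Completing it by fillers of group~$\theta$ attains the bound. Together with~\eqref{eq_linear}, this gives
\[
F(X)=\max_\theta G(\theta,\lambda_\theta,X)=\max_\theta\Big(G(\theta,\lambda_\theta,\emptyset)+\sum_{e\in X}a_{\theta,e}\Big).
\]
The items $h_t$ and $h'_t$ together contribute $0$ to $G(\theta,\lambda_\theta,\emptyset)$ if $\theta<t$, and $\sigma_t-2\lambda_\theta$ if $\theta\ge t$. Thus $G(\theta,\lambda_\theta,\emptyset)=\kappa_\theta+\sum_{t=2}^\theta\sigma_t$, where the integers $\kappa_\theta$ are polynomially bounded and do not depend on the~$\sigma_t$. Choose $\sigma_t=(\kappa_{t-1}+R_{t-1})-(\kappa_t+R_t)$ and $\Delta=\kappa_1+R_1$. Then $G(\theta,\lambda_\theta,\emptyset)=\Delta-R_\theta$ for all~$\theta$.
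\end{proof}

We reduce from \textsc{3-Partition}, which is strongly NP-hard~\cite{GJ79}. Its input consists of positive integers $M$ and $s_1,\dots,s_{3m}$ with $M/4<s_i<M/2$ and $\sum_is_i=mM$. The question is whether the $s_i$ can be split into $m$ groups of sum~$M$.

\begin{theorem}\label{thm_hard}
The \RBSP{} with nonnegative leader's costs is strongly NP-hard for interval uncertainty, for discrete uncorrelated uncertainty with two values per item, and for budgeted uncertainty. Unless $\mathrm{P}=\mathrm{NP}$, none of these cases has a fully polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
Given an instance of \textsc{3-Partition}, let $Q=3m^2M$, $K=m+M$, and $\nu_s=|\{i\mid s_i=s\}|$. The set $L$ consists of the pairs $(i,j)$ with $1\le i\le3m$ and $1\le j\le m$. Such a pair stands for putting a number of \emph{size}~$s_i$ into group~$j$. We set
\[
c(i,j)=s_i(2Q-j),\qquad\ell(i,j)=j+1,\qquad r(i,j)=m+s_i,
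\]
and
\begin{align*}
\lambda_\theta&=0,& R_\theta&=\textstyle\sum_{j=\theta}^m(2Q-j)M&&\text{for }\theta=1,\dots,m,\\
\lambda_{m+s}&=(2s+1)Q,& R_{m+s}&=-\nu_sQ&&\text{for }s=1,\dots,M.
\end{align*}
In the instance from Lemma~\ref{lem_gadget}, we have $F(X)\le\Delta$ if and only if $\sum_{e\in X}a_{\theta,e}\le R_\theta$ for all~$\theta$. With $y_j=\sum_{i:(i,j)\in X}s_i$, the first $m$ of these inequalities read
\begin{equation}\label{eq_suffix}
\sum_{j=\theta}^m(2Q-j)(y_j-M)\le0\qquad\text{for }\theta=1,\dots,m.
\end{equation}

Now let $\theta=m+s$, so that $\ell(e)\le\theta$ for all $e\in L$. Items of size less than $s$ have $r(e)<\theta$. Items of size greater than $s$ have cost at least $2Q(s+1)-mM\ge\lambda_\theta$. In both cases, $a_{\theta,e}=0$. The inequality for $\theta$ therefore reads
\[
\sum_{(i,j)\in X:\ s_i=s}(Q+sj)\ge\nu_sQ.
\]
Since $0\le sj\le mM$ and $(\nu_s-1)mM<Q$, it is equivalent to
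\begin{equation}\label{eq_count}
X\text{ contains at least $\nu_s$ items of size }s.
\end{equation}

Given a solution of \textsc{3-Partition}, the set of all pairs $(i,j)$ such that $s_i$ lies in group~$j$ satisfies \eqref{eq_suffix} and~\eqref{eq_count}. Conversely, let $X$ satisfy \eqref{eq_suffix}, and \eqref{eq_count} for all~$s$. The latter implies $\sum_jy_j\ge mM$. As $1/(2Q-j)$ is positive and strictly increasing in~$j$, there are $\mu_1,\dots,\mu_m>0$ with $\mu_1+\dots+\mu_j=1/(2Q-j)$ for all~$j$. Adding the inequalities~\eqref{eq_suffix} with these multipliers gives $\sum_jy_j\le mM$. Hence, equality holds everywhere in \eqref{eq_suffix} and~\eqref{eq_count}. This means that $y_j=M$ for all~$j$ and that the sizes in $X$ form exactly the multiset $\{s_1,\dots,s_{3m}\}$. So $X$ describes a solution of \textsc{3-Partition}.

All outcomes have $b$~items, so we can make the costs nonnegative by adding a common integer and adjusting~$\Delta$. All numbers remain polynomial in $m$ and~$M$. The discrete uncorrelated case follows from the last statement of Lemma~\ref{lem_gadget}, and the budgeted case by setting $\Gamma=n$. Since the objective values are polynomially bounded integers, a fully polynomial-time approximation scheme would solve these instances exactly in time polynomial in $m$ and~$M$.
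\end{proof}

\subsection{An Approximation Scheme}

This section is devoted to our main result.

\begin{theorem}\label{thm_scheme}
For every $\eps\in(0,1/2]$, the \RBSP{} with nonnegative leader's costs and with interval, discrete uncorrelated, or budgeted uncertainty can be $(1+\eps)$-approximated deterministically in time
\[
O(\eps^{-1}n\log n)+2^{O(\eps^{-3}\log(1/\eps))}.
\]
\end{theorem}

Throughout, logarithms have base~2, and
\[
\eta=1/\lceil16/\eps\rceil,\qquad q=\lceil\eta^{-1}\log(n/\eta)\rceil.
\]
We first reduce the numbers of different costs and of relevant thresholds to polynomials in~$q$. Afterwards, we solve a family of linear programs whose size is polynomial in~$q$.

\subsubsection{Reducing the Costs and the Thresholds}

We compute the ranks $\ell$ and $r$ once, from the original instance. When we change $c$ below, we keep the ranks and hence the outcomes of every~$X$.

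\begin{lemma}\label{lem_costs}
In time $O(nq)$, one can either find an optimal solution or compute costs $c'$ with the following properties, where $F'$ and $\OPT'$ refer to~$c'$.
\begin{enumerate}[label=(\roman*)]
\item Every $c'(e)$ is at most $4n$ and has the form $(\eta/n)(1+\eta)^i$ with an integer $i\ge0$.
\item Every feasible $X$ with $F'(X)\le\exp(6\eta)\OPT'$ satisfies $F(X)\le(1+\eps)\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a feasible set \emph{$t$-safe} if its outcomes contain only items of cost at most~$t$. Let $\gamma$ be the smallest item cost for which a $\gamma$-safe set exists. Then $\gamma\le\OPT\le n\gamma$.

For given~$t$, we can find a $t$-safe set, if there is one, in time~$O(n)$. Let $X_t=\{e\in\Ell\mid c(e)\le t\}$. If $|X_t|\ge b$, any $b$ of its items form a $t$-safe set. Otherwise, $X_t$ is feasible and contains every $t$-safe set, so by~\eqref{eq_mono} it suffices to test~$X_t$. If no item costs more than~$t$, we are done. Else, let $f$ minimize $\ell(f)$ among these items, and put $\theta=\ell(f)$. We claim that $X_t$ fails to be $t$-safe if and only if $\theta$ is admissible for $X_t$ and $|X_t\cup A_\theta|<b$.

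If these two conditions hold, then $X_t\cup A_\theta\cup\{f\}$ extends to an outcome by Lemma~\ref{lem_outcomes}. Conversely, let $S$ be an outcome with admissible threshold~$\theta'$, and let $e\in S$ have cost greater than~$t$. Then $\theta\le\ell(e)\le\theta'$. So $\theta$ is admissible and $X_t\cup A_\theta\subseteq S\setminus\{e\}$, which proves the claim.

Binary search now yields $\gamma$ and a $\gamma$-safe set in time $O(n\log n)$. If $\gamma=0$, this set is optimal. Otherwise, scale the costs so that $\gamma=1$. Let $c'(e)$ be the smallest number of the form $(\eta/n)(1+\eta)^i$, $i\ge0$, that is at least $\min\{c(e),3n\}$. This takes time $O(nq)$ and gives~(i). From $c'(e)\le(1+\eta)c(e)+\eta/n$ and $\OPT\ge1$, we get $\OPT'\le(1+2\eta)\OPT$. A set $X$ as in~(ii) therefore satisfies
\[
F'(X)\le\exp(8\eta)\OPT\le(1+16\eta)\OPT\le(1+\eps)\OPT<3n.
\]
Hence, no outcome of $X$ contains an item with $c(e)\ge3n$, and so $F(X)\le F'(X)$.
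\end{proof}

For the rest of this section, we replace $c$ by $c'$ and drop the primes. Then $|\Lambda|=O(q)$, and distinct elements of $\Lambda$ differ by at least~$\eta^2/n$. The next lemma selects a small set of thresholds that serves all leader's solutions.

\begin{lemma}\label{lem_thresholds}
In time $O(nq)$, one can compute a set $\Theta$ of $O(q^2)$ thresholds with $0\in\Theta$ such that every feasible $X$ satisfies
\[
F(X)\le(1+\eta)\max\{F_\theta(X)\mid\theta\in\Theta\text{ admissible for }X\}.
\]
\end{lemma}

\begin{proof}
For $\lambda\in\Lambda$, let $H_\lambda(\theta)=\sum_{e:\,\ell(e)\le\theta}(c(e)-\lambda)^+$. Start with $\Theta=\{0\}$ and scan the thresholds in increasing order. Add $\theta$ to $\Theta$ if $H_\lambda(\theta)>(1+\eta)H_\lambda(\theta')$ for some $\lambda\in\Lambda$, where $\theta'$ is the threshold added last. This takes time~$O(nq)$. Each $H_\lambda$ is nondecreasing, and its nonzero values lie in $[\eta^2/n,4n^2]$. Thus, each $\lambda$ causes $O(q)$ additions, and $|\Theta|=O(q^2)$.

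Let $\theta$ be admissible for~$X$, and let $\theta'$ be the largest element of $\Theta$ with $\theta'\le\theta$. Then $\theta'$ is admissible as well. Fix $\lambda\in\Lambda$. When we pass from $\theta'$ to~$\theta$, the first sum in~\eqref{eq_G2} grows by at most $H_\lambda(\theta)-H_\lambda(\theta')\le\eta H_\lambda(\theta')$, and the second sum does not decrease. At~$\theta'$, the first sum is at least $H_\lambda(\theta')$, and the second one is at most $\lambda|X\cup A_{\theta'}|\le\lambda b$. Hence $H_\lambda(\theta')\le G(\theta',\lambda,X)$, and
\[
G(\theta,\lambda,X)\le G(\theta',\lambda,X)+\eta H_\lambda(\theta')\le(1+\eta)G(\theta',\lambda,X).
\]
Minimizing over $\lambda$ gives $F_\theta(X)\le(1+\eta)F_{\theta'}(X)$. Now apply Lemma~\ref{lem_dual}.
\end{proof}

Two leader's items have the same \emph{type} if they have the same cost and lie in the same part of the partition~\eqref{eq_ABC} for every $\theta\in\Theta$. The type of $e$ is determined by $c(e)$ and by the positions of $\ell(e)$ and $r(e)$ relative to~$\Theta$. So there are $O(q^5)$ types, and we can group the items by type in time $O(n\log n)$. Let $n_\tau$ be the number of leader's items of type~$\tau$.

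\subsubsection{A Family of Linear Programs}

Fix a target value $T>0$. The condition $F_\theta(X)\le T$ is a disjunction of linear inequalities, one for each~$\lambda$. By~\eqref{eq_linear}, it turns into a single lower bound on $|X\setminus A_\theta|$ once the values of $W$ are known. As $W$ is monotone in both $\theta$ and~$\lambda$, a few of these values describe all others accurately enough, and we can afford to enumerate them.

A type is \emph{expensive} if its cost exceeds $\eta^3T/6$. A \emph{profile} for $T$ consists of the following data.
\begin{enumerate}[label=(P\arabic*)]
\item An initial segment $\Theta^*$ of $\Theta$ that contains~$0$, and a pair $(Z,z)$. If $\Theta^*=\Theta$, this pair is $(\emptyset,0)$. Otherwise, with $\hat\theta=\min(\Theta\setminus\Theta^*)$, it is either
\[
(\E\setminus A_{\hat\theta},\ b+1-|A_{\hat\theta}|)\quad\text{or}\quad(C_{\hat\theta},\ b+\Gamma+1-|A_{\hat\theta}\cup B_{\hat\theta}|).
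\]
In these two cases, $|X\cap Z|\ge z$ says that $\hat\theta$ violates the first or the second inequality in~\eqref{eq_adm}, respectively.
\item Partitions of $\Theta^*$ into at most $2/\eta+1$ and of $\Lambda$ into at most $1/\eta+1$ blocks of consecutive elements. We write $\underline\theta$ for the smallest element of the block of~$\theta$, and $\overline\lambda$ for the largest element of the block of~$\lambda$. Let $\Pi$ be the set of all pairs $(\underline\theta,\overline\lambda)$. Since $\eta\le1/16$, we have $|\Pi|+1\le3/\eta^2$.
\item A budget $\beta(\pi)\in\{0,\eta T,2\eta T,\dots,T\}$ for every $\pi\in\Pi$.
\item A number $k_\tau\in\{0,\dots,n_\tau\}$ for every expensive type~$\tau$, such that $\sum_\tau k_\tau\le6/\eta^3$.
\end{enumerate}
Since $q\ge1/\eta$, the numbers of choices in these four steps are $O(q^2)$, $q^{O(1/\eta)}$, $q^{O(1/\eta^2)}$, and $q^{O(1/\eta^3)}$. Hence, there are $q^{O(1/\eta^3)}$ profiles.

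Given a profile and $\theta\in\Theta^*$, let $N_\theta$ be the smallest $N\in\{0,\dots,n\}$ with
\begin{equation}\label{eq_demand}
\min_{\lambda\in\Lambda}\big(G(\theta,\lambda,\emptyset)+\beta(\underline\theta,\overline\lambda)-\lambda N\big)\le(1+3\eta)T.
\end{equation}
If there is no such $N$ for some~$\theta$, we discard the profile. Otherwise, consider the constraints
\begin{align}
|X\setminus A_\theta|&\ge N_\theta&&\text{for all }\theta\in\Theta^*,\label{eq_chain}\\
|X\cap Z|&\ge z,\label{eq_cut}\\
W(\pi,X)&\le\beta(\pi)&&\text{for all }\pi\in\Pi.\label{eq_budget}
\end{align}
Their left-hand sides are linear in the numbers $x_\tau$ of items of each type in~$X$. The \emph{linear program of the profile} is the system \eqref{eq_chain}--\eqref{eq_budget} in real variables $x_\tau\in[0,n_\tau]$, where $x_\tau=k_\tau$ is fixed for all expensive types. We call the profile \emph{valid} if it is not discarded and this system has a solution.

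\begin{lemma}\label{lem_complete}
If $T\ge\OPT$, then there is a valid profile for~$T$.
\end{lemma}

\begin{proof}
Let $X^*$ be optimal, so that $c(X^*)\le T$. Let $\Theta^*$ consist of the thresholds in $\Theta$ that are admissible for~$X^*$, and choose $(Z,z)$ such that $X^*$ satisfies~\eqref{eq_cut}. For each expensive type~$\tau$, let $k_\tau$ be the number of its items in~$X^*$. These numbers sum to at most $6/\eta^3$.

Consider the functions
\[
u(\theta)=c(X^*\cap C_\theta)+c(X^*\setminus A_\theta)\in[0,2T],\qquad
v(\lambda)=\sum_{e\in X^*}\min\{c(e),\lambda\}\in[0,T].
\]
The first is nonincreasing and the second is nondecreasing. Partition $\Theta^*$ by the value of $\lfloor u(\theta)/(\eta T)\rfloor$, and $\Lambda$ by the value of $\lfloor v(\lambda)/(\eta T)\rfloor$. This complies with~(P2). Let $\beta(\pi)$ be $W(\pi,X^*)$, rounded up to a multiple of~$\eta T$. Since $W(\pi,X^*)\le T$ and $1/\eta$ is an integer, this complies with~(P3), and $X^*$ satisfies~\eqref{eq_budget}.

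It remains to check~\eqref{eq_chain}. Let $\theta\in\Theta^*$ and $\lambda\in\Lambda$. When the threshold moves from $\underline\theta$ to~$\theta$, the contribution of an item $e$ to $W$ changes by at most~$c(e)$, and only if $e\in C_{\underline\theta}\setminus C_\theta$ or $e\in A_\theta\setminus A_{\underline\theta}$. This gives the first of the two bounds
\begin{align*}
W(\underline\theta,\overline\lambda,X^*)-W(\theta,\overline\lambda,X^*)&\le u(\underline\theta)-u(\theta)\le\eta T,\\
W(\theta,\overline\lambda,X^*)-W(\theta,\lambda,X^*)&\le v(\overline\lambda)-v(\lambda)\le\eta T,
\end{align*}
and the second follows from the definition of~$W$. Hence $\beta(\underline\theta,\overline\lambda)\le W(\theta,\lambda,X^*)+3\eta T$. By~\eqref{eq_linear}, the left-hand side of~\eqref{eq_demand} for $N=|X^*\setminus A_\theta|$ is at most $F_\theta(X^*)+3\eta T$. By Lemma~\ref{lem_dual}, this is at most $(1+3\eta)T$. So $N_\theta$ exists and is at most $|X^*\setminus A_\theta|$.
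\end{proof}

The next lemma holds for every valid profile, whether or not it comes from an optimal solution. The counting argument in its proof is a version of~\cite[Theorem~4]{GZ10} for chain constraints.

\begin{lemma}\label{lem_round}
Let $x$ be a vertex of the linear program of a valid profile for~$T$. Let $X$ contain $\lceil x_\tau\rceil$ items of each type~$\tau$, and let $X'$ be any subset of $X$ with $\min\{b,|X|\}$ items. Then $F(X')\le(1+\eta)(1+4\eta)T$.
\end{lemma}

\begin{proof}
Let $I$ be the set of types for which $x_\tau$ is not an integer. These types are not expensive, and none of their variable bounds is tight. As $x$ is a vertex, there are $|I|$ tight constraints among \eqref{eq_chain}--\eqref{eq_budget} whose restrictions to $I$ are linearly independent. At least $|I|-3/\eta^2$ of them have the form~\eqref{eq_chain}. Since the sets $\E\setminus A_\theta$ are nested, these restrictions are the incidence vectors of a strictly increasing chain of nonempty subsets of~$I$. The sum of $x$ over each set of the chain is an integer. Hence, the smallest set and every difference of two consecutive sets contain at least two types. This gives $|I|\ge2(|I|-3/\eta^2)$, that is, $|I|\le6/\eta^2$.

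Rounding up preserves \eqref{eq_chain} and~\eqref{eq_cut}. Each type in $I$ has cost at most $\eta^3T/6$, so
\begin{equation}\label{eq_violation}
W(\pi,X)\le\beta(\pi)+\eta T\qquad\text{for all }\pi\in\Pi.
\end{equation}

Suppose that $|X|>b$. Then the follower adds nothing to~$X'$. The set $\Pi$ contains a pair $\pi$ with threshold~$0$, and $C_0=\E$. Thus $F(X')\le c(X)=W(\pi,X)\le(1+\eta)T$.

Now suppose that $|X|\le b$, so that $X'=X$. By~\eqref{eq_cut}, every $\theta\in\Theta$ that is admissible for $X$ lies in~$\Theta^*$. For such a~$\theta$, let $\lambda$ attain the minimum in~\eqref{eq_demand} for $N=N_\theta$. From \eqref{eq_linear}, the monotonicity of~$W$, \eqref{eq_chain}, and~\eqref{eq_violation}, we get
\[
F_\theta(X)\le G(\theta,\lambda,X)\le G(\theta,\lambda,\emptyset)+W(\underline\theta,\overline\lambda,X)-\lambda N_\theta\le(1+4\eta)T.
\]
Lemma~\ref{lem_thresholds} completes the proof.
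\end{proof}

\subsubsection{The Algorithm}

Algorithm~\ref{alg_scheme} puts these steps together.

\begin{algorithm}[ht]
\caption{Approximation scheme for the \RBSP{}}\label{alg_scheme}
\Input{$\Ell\subseteq\E$, $b$, $c\ge0$, $d^-$, $d^+$, $\Gamma$, and $\eps\in(0,1/2]$}
\Output{a $(1+\eps)$-approximate leader's solution}
compute the ranks $\ell$ and $r$\;
apply Lemma~\ref{lem_costs}; return the optimal solution if one is found, and otherwise replace $c$ by~$c'$\;
compute $\Theta$, the types, and $G(\theta,\lambda,\emptyset)$ for all $\theta\in\Theta$ and $\lambda\in\Lambda$\;
\For{$i=0,1,2,\dots$}{
  $T:=(\eta/n)(1+\eta)^i$\;
  \ForEach{profile for $T$}{
    \If{the profile is valid}{
      compute a vertex $x$ of its linear program\;
      \Return{the set $X'$ from Lemma~\ref{lem_round}}\;
    }
  }
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm_scheme}]
For the rounded costs, we have $\eta/n\le\OPT\le4n^2$. By Lemma~\ref{lem_complete}, the algorithm stops after $O(q)$ iterations of the outer loop, with $T\le(1+\eta)\OPT$. By Lemma~\ref{lem_round}, its output has value at most $(1+\eta)^2(1+4\eta)\OPT\le\exp(6\eta)\OPT$. Lemma~\ref{lem_costs}(ii) shows that it is $(1+\eps)$-approximate for the original costs.

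For each~$\lambda$, the values $G(\theta,\lambda,\emptyset)$ are obtained from~\eqref{eq_G2} in one scan over the thresholds. So the first three lines and the construction of $X'$ take time~$O(nq)$. This is $O(\eps^{-1}n\log n)$ if $n\ge1/\eta$, and polynomial in $1/\eps$ otherwise.

For each profile, binary search finds the numbers $N_\theta$ in time polynomial in~$q$. The linear program has $O(q^5)$ variables and, apart from their bounds, $O(q^2)$ constraints. Its coefficients have encoding length polynomial in~$q$. We can therefore test its feasibility and compute a vertex in time polynomial in~$q$~\cite{Sch86}. In total, the loops take time at most $q^k$ for some $k=O(\eta^{-3})$, and we may assume $k\ge\eta^{-3}$.

Put $t=\log(2n)$, so that $q\le2\eta^{-2}t\le kt$. If $t\le4k^2$, then $q^k\le(4k^3)^k=2^{O(k\log k)}$. Otherwise, $q^k\le t^{2k}\le t^{\sqrt t}\le2^t=2n$, because $\log t\le\sqrt t$ for $t\ge16$. Both cases are within the claimed running time.
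\end{proof}

\subsection{A Tight Lower Bound for Discrete Uncertainty}\label{sec_discrete}

We now show that the factor~2 cannot be improved for explicitly listed scenarios. In particular, a tractable adversary's problem, which is all that \cite[Theorem~16]{Hen25} assumes, does not suffice for a better guarantee.

Consider a $k$-uniform hypergraph on a vertex set $V$ with nonnegative rational vertex weights of total~$1$. Let $\omega$ be the minimum weight of a \emph{vertex cover}, that is, of a set that meets every hyperedge. Dinur, Guruswami, Khot, and Regev \cite[Lemmas~4.2 and~4.3]{DGKR05} prove that, for every $\delta\in(0,1/2)$, there is a constant $k$ for which it is NP-hard to distinguish
\begin{equation}\label{eq_gap}
\omega\le\delta\qquad\text{from}\qquad\omega\ge1-\delta.
\end{equation}
We transfer this gap by adapting the reduction of \cite[Theorem~15]{Hen25}.

\begin{theorem}\label{thm_discrete}
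For every $\eps\in(0,1)$, it is NP-hard to $(2-\eps)$-approximate the \RBSP{} with discrete uncertainty and nonnegative leader's costs.
\end{theorem}

\begin{proof}
Let $\Ell=V$, $\Eff=V\cup\{g_1,\dots,g_{|V|},h,h'\}$, and $b=|V|+1$. The cost of a vertex is its weight, and $c(g_i)=0$, $c(h)=1$, $c(h')=2$. We describe each scenario by the first $b$~items of the follower's order. By~\eqref{eq_greedy}, he never selects a later one.

The first scenario begins with $h,g_1,\dots,g_{|V|}$. Here, every $X\subseteq V$ leads to cost $1+c(X)$. For each hyperedge~$J$, a further scenario begins with the items of $V\setminus J$, followed by $g_1,\dots,g_k,h'$. By~\eqref{eq_greedy}, the follower selects $h'$ if and only if $|V|+|X\cap J|<b$, that is, $X\cap J=\emptyset$. The cost is at least~$2$ in this case and at most~$1$ otherwise.

Hence, $F(X)=1+c(X)\le2$ if $X$ is a vertex cover, and $F(X)\ge2$ if it is not. It follows that $\OPT=1+\omega$. If $\delta$ is so small that $(2-\eps)(1+\delta)<2-\delta$, then a $(2-\eps)$-approximation decides~\eqref{eq_gap}.
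\end{proof}

\section{The Maximization Variant}\label{sec_max}

In the maximization variant, the items have values $c\ge0$, and the leader maximizes the smallest value $\widetilde F(X)$ of an outcome of~$X$. The follower still selects greedily in an order determined by the scenario, so \eqref{eq_greedy} and~\eqref{eq_mono} remain valid.

\begin{theorem}\label{thm_max}
For every type of uncertainty set, the maximization variant can be $1/2$-approximated in linear time plus the time for solving two adversary's problems. For discrete uncertainty and every $\eps\in(0,1/2)$, it is NP-hard to achieve the factor $1/2+\eps$.
\end{theorem}

\begin{proof}
Let $X_1$ consist of the $\min\{b,|\Ell|\}$ most valuable leader's items, and let $X^*$ be optimal. Then $\widetilde F(X_1)\ge c(X_1)\ge c(X^*)$. By~\eqref{eq_mono}, every scenario $d$ satisfies
\[
c(Y_d(\emptyset))\ge c(Y_d(X^*))\ge\widetilde F(X^*)-c(X^*).
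\]
Thus $\widetilde F(\emptyset)+\widetilde F(X_1)\ge\widetilde F(X^*)$, and the better of $\emptyset$ and $X_1$ achieves the factor~$1/2$.

For the lower bound, take the instance from the proof of Theorem~\ref{thm_discrete}, but let the scenario of a hyperedge $J$ begin with the items of $V\setminus J$, followed by $g_1$ and~$h'$. The rest of the order is arbitrary. By~\eqref{eq_greedy}, the follower selects $h'$ if and only if $|V|-k+1+|X\cap J|<b$, that is, $J\not\subseteq X$. The value is then at least~$2$. Otherwise, he selects only items that precede~$h'$, and the value is at most~$1$. Hence, $\widetilde F(X)=1+c(X)$ if $V\setminus X$ is a vertex cover, and $\widetilde F(X)\le1$ if it is not. The optimal value is $2-\omega$, and the claim follows from~\eqref{eq_gap}.
\end{proof}

\section{Conclusion}\label{sec_concl}

We have determined how well the \RBSP{} can be approximated for four types of uncertainty, assuming $\mathrm{P}\ne\mathrm{NP}$. Interval, discrete uncorrelated, and budgeted uncertainty admit an efficient approximation scheme, but no fully polynomial one. For discrete uncertainty, the algorithm of Hartmann and Henke already achieves the best constant factor. In terms of approximation, intervals are therefore easier than explicit scenarios for this problem, although they can be harder in the general setting of~\cite{BHH21}.

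We have not tried to optimize the dependence on $\eps$ in Theorem~\ref{thm_scheme}. It would also be interesting to know whether the scheme extends to the maximization variant, and whether the problem with discrete uncertainty is fixed-parameter tractable in the number of scenarios.

\begin{thebibliography}{DGKR05}

\bibitem[BH22]{BH22}
C.~Buchheim and D.~Henke.
The robust bilevel continuous knapsack problem with uncertain coefficients in the follower's objective.
\emph{Journal of Global Optimization} 83 (2022), 803--824.

\bibitem[BHH21]{BHH21}
C.~Buchheim, D.~Henke, and F.~Hommelsheim.
On the complexity of robust bilevel optimization with uncertain follower's objective.
\emph{Operations Research Letters} 49 (2021), 703--707.

\bibitem[BLS23]{BLS23}
Y.~Beck, I.~Ljubi\'c, and M.~Schmidt.
A survey on bilevel optimization under uncertainty.
\emph{European Journal of Operational Research} 311 (2023), 401--426.

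\bibitem[BS03]{BS03}
D.~Bertsimas and M.~Sim.
Robust discrete optimization and network flows.
\emph{Mathematical Programming} 98 (2003), 49--71.

\bibitem[DGKR05]{DGKR05}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
\emph{SIAM Journal on Computing} 34 (2005), 1129--1146. arXiv:cs/0304026.

\bibitem[GHW26]{GHW26}
M.~Goerigk, D.~Henke, and L.~Wulf.
The complexity landscape of two-stage robust selection problems with budgeted uncertainty.
arXiv:2602.16465, 2026.

\bibitem[GJ79]{GJ79}
M.~R.~Garey and D.~S.~Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
Freeman, 1979.

\bibitem[GZ10]{GZ10}
F.~Grandoni and R.~Zenklusen.
Optimization with more than one budget.
arXiv:1002.2147, 2010.

\bibitem[Har21]{Har21}
K.~Hartmann.
Master's thesis, 2021. Unpublished; cited after~\cite{Hen25}.

\bibitem[Hen25]{Hen25}
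D.~Henke.
The robust bilevel selection problem.
\emph{Open Journal of Mathematical Optimization} 6 (2025), article no.~4. arXiv:2401.03951.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem[Woe03]{Woe03}
G.~J.~Woeginger.
On the approximability of average completion time scheduling under precedence constraints.
\emph{Discrete Applied Mathematics} 131 (2003), 237--252.

\end{thebibliography}

\end{document}
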